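\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}

\begin{document}

\title{Efficient inference for replicated spatio-temporal point processes under minimal smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The existing asymptotic theory for the log-linear Karhunen--Lo\`eve model of a replicated spatio-temporal point process assumes that the mean and component functions lie in known finite-dimensional spaces. We assume only H\"older continuity, with exponent $\alpha$ for the mean and $\beta$ for the components on a domain of dimension $d$. The covariance matrix of the scores has a root-$n$ estimator with a locally uniform limit law if and only if $\alpha+\beta>d/2$ both in time and in space. When $\beta\le d/4$, sufficiency is proved under a rank condition on the cross-covariances. We find the smallest possible asymptotic variance and construct an asymptotically normal estimator that attains it. This variance is the semiparametric information bound when $\beta>d/4$, and it rises in steps as $\beta$ decreases.
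\end{abstract}

\section{Introduction}

Event data often come as many short records: the trips that leave a bike station on each day of a season, or the spikes of a neuron in each trial of an experiment. One record may hold too few points for its intensity function to be estimated. What can be estimated is the variation of the intensities across records, and principal component models are a common way to describe it (Wu et al., 2013; Gervini and Khanal, 2019).

For spatio-temporal records, Gervini (2019) modelled the log-intensity by a temporal and a spatial Karhunen--Lo\`eve expansion with jointly normal scores. The covariance matrix $\bS$ of the scores is the main object of inference. Theorem 2 of that paper gives root-$n$ asymptotic normality of the penalized maximum likelihood estimator, provided the true mean and component functions are exact linear combinations of finitely many fixed basis functions.

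The same assumption is made in recent work on related models (Gervini and Kopischke, 2026). Among the papers that avoid it, Xu et al.\ (2020) estimate the covariance functions of multilevel log-Gaussian Cox processes nonparametrically. Picard et al.\ (2024) obtain parametric rates for the principal components of cumulative counts, which are different parameters from those of the log-intensity. For curves observed with additive noise, optimal rates are given by Hall et al.\ (2006), He et al.\ (2024) and Yan and Yao (2026). To our knowledge, neither the smoothness needed for root-$n$ inference on $\bS$ nor the best attainable variance has been determined.

This paper addresses both questions. Let the mean and the components be H\"older continuous with exponents $\alpha$ and $\beta$, on a domain of dimension $d=1$ for time and $d=2$ for space. We construct an asymptotically normal estimator of $\bS$ for $\alpha+\beta>d/2$, and show that no estimator has a locally uniform root-$n$ limit otherwise. For equal exponents the thresholds are $1/4$ in time and $1/2$ in space. The score variances are integrals of squared functions, so one might expect $\beta>d/4$ to be indispensable, as for the integral of a squared density (Bickel and Ritov, 1988; Birg\'e and Massart, 1995). Under a rank condition it is not. Fine oscillations of the components make the grouped log-intensities slightly non-normal, and this effect can be measured. The price is a larger variance, which we determine exactly.

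Several of the tools are borrowed. Bias correction of high order is due to Robins et al.\ (2008) and Liu et al.\ (2017), among others. We use it in the form of a Taylor expansion with sample splitting, as in Koltchinskii and Li (2023); see also Chang and Kuchibhotla (2026). The threshold $\alpha+\beta=d/2$ and the use of correlated random bumps to prove it appear in Robins et al.\ (2009) for missing data. What is new here is the cumulant extension of the latent model, the inversion of its information operator, and the matching lower bounds.

Section 2 describes the model and Section 3 the estimator. Section 4 states the results and their limitations. All proofs are in the Supplementary Material that follows it.

\section{Doubly stochastic model and its extension}

Let $B=B_t\times B_s$, where $B_t=[0,1]$ and $B_s\subset\mathbb R^2$ is a bounded Lipschitz domain, in units that give it area one. We observe $n$ independent copies of a point process $X$ on $B$ which, given a random function $\Lambda$, is Poisson with intensity $\Lambda$. With $y=(t,\mb s)$, the model of Gervini (2019) is
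\begin{equation}\label{model}
\log\Lambda(y)=\tau+\mu(t)+\nu(\mb s)+\mb h(y)^T\mb W,\qquad
\mb h(y)=(1,\bphi(t)^T,\bpsi(\mb s)^T)^T .
\end{equation}
Here $\bphi$ and $\bpsi$ have $p_1$ and $p_2$ entries, and $\mb W=(Z,\mb U^T,\mb V^T)^T$ is $\mathrm N(\mb 0,\bS)$ with $\bS>0$. We write $\bS_{uv}=\operatorname{cov}(\mb U,\mb V)$ and $\mb W=\mb L\mb e$, where $\mb L$ is the Cholesky factor of $\bS$ and $\mb e$ is standard normal.

The parameter $\theta=(\tau,\mb L,\mu,\bphi,\nu,\bpsi)$ is called \emph{standardized} if all its functions integrate to zero, the $\phi_k$s are orthonormal, the $\psi_k$s are orthonormal, and $\mb U$ and $\mb V$ have diagonal covariance matrices with strictly decreasing entries $\sigma_{uk}^2$ and $\sigma_{vk}^2$. In that case $\int_B\mb h\mb h^T=\mb I$.

We will group the observations into small cells, and model (\ref{model}) is not closed under grouping. For a temporal cell $A$,
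\begin{equation}\label{cum}
\log\Big\{\frac1{|A|}\int_Ae^{\mu+\mb u^T\bphi}\Big\}
=\bar\mu_A+\mb u^T\bar\bphi_A+\tfrac12\mb u^T\mb C_A\mb u+\cdots,
\end{equation}
where $e^{\bar\mu_A}$ is the average of $e^\mu$ on $A$, and $\bar\bphi_A,\mb C_A,\dots$ are the cumulants of $\bphi(t)$ when $t$ has density proportional to $e^\mu$ on $A$. For rough $\bphi$ the nonlinear terms matter. We therefore use the working log-intensity
\begin{equation}\label{work}
G_\eta(y,\mb e)=\tau+\mu(t)+\nu(\mb s)+\mb h(y)^T\mb W+P_t(t,\mb U)+P_s(\mb s,\mb V),
\end{equation}
where $P_t(t,\cdot)$ is a polynomial with terms of degrees $2,\dots,J_t$ only, and $P_s(\mb s,\cdot)$ has terms of degrees $2,\dots,J_s$ only. The parameter $\eta=(\tau,\mb L,\mu,\bphi,P_t,\nu,\bpsi,P_s)$ need not be standardized. We call it \emph{linear} if $P_t=P_s=0$, which is automatic when $J_t=J_s=1$.

It is convenient to regard $\eta$ as one vector-valued function on the disjoint union $\mc D=\{*\}\cup B_t\cup B_s$. Its value at $*$ is $(\tau,\mb L)$. Its value at $t$ lists $\mu(t)$, $\bphi(t)$ and the coefficients of $P_t(t,\cdot)$, and similarly at $\mb s$. We give $*$ unit mass and put $\mc H=L^2(\mc D)$. Directions in $\mc H$ are written $\delta=(\delta_\tau,\delta_L,\delta_\mu,\dots)$, with $\delta_L$ lower triangular.

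The changes
\begin{equation}\label{gauge}
\mu\mapsto\mu+c_1,\quad\nu\mapsto\nu+c_2,\quad
\bphi\mapsto\mb a_1+\mb B_1\bphi,\quad\bpsi\mapsto\mb a_2+\mb B_2\bpsi,
\end{equation}
with invertible $\mb B_1$ and $\mb B_2$, can be compensated by shifting $\tau$, transforming $\mb W$ linearly, and using $P_t(t,\mb B_1^T\mb u)$ and $P_s(\mb s,\mb B_2^T\mb v)$. Such a \emph{reparametrization} changes (\ref{work}) only by a rotation of $\mb e$. To remove this freedom locally we will use the constraint $\Gamma_\eta\delta=0$, where
\[
\Gamma_\eta\delta=\Big(\int\delta_\mu,\ \int\delta_\nu,\ \int\delta_\phi\,(1,\bphi^T),\ \int\delta_\psi\,(1,\bpsi^T)\Big).
\]

We estimate two kinds of \emph{targets} $F(\theta)$. Those of the first kind are the entries of $\bS$ and the integrals $\int g\phi_k$ and $\int g\psi_k$. Those of the second kind are $\tau$, $\int g\mu$ and $\int g\nu$. Here $g$ is any fixed Lipschitz function, so every coordinate of the parameter in Gervini (2019) is a target when the basis functions are Lipschitz.

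A linear parameter that is uniformly close to a standardized one can be standardized by a reparametrization close to the identity: center, orthonormalize and diagonalize. The resulting value of the target has the form $\Phi(\mb m)$. The finite vector $\mb m$ lists $\tau$, $\mb L$, the integrals of the functions against $1$ and $g$, and the matrices $\int\bphi\bphi^T$ and $\int\bpsi\bpsi^T$. The function $\Phi$ is analytic, because the eigenvalues involved are simple. For general $\eta$ we replace the two matrices by
\[
\int\{\bphi\bphi^T+\nabla^2_{\mb u}P_t(\cdot,\mb 0)\}\quad\text{and}\quad
\int\{\bpsi\bpsi^T+\nabla^2_{\mb v}P_s(\cdot,\mb 0)\},
\]
and put $F(\eta)=\Phi\{\mb m(\eta)\}$. This extension is invariant under reparametrizations close to the identity. It is holomorphic on a complex sup-norm neighborhood of each standardized parameter, where its derivative $DF[\delta]=\langle\nabla F,\delta\rangle$ satisfies $|DF[\delta]|\le C\|\delta\|_1$.

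\section{Parameter estimation}

\subsection{Bias-corrected likelihood scoring}

Fix $M>1$ and exponents $\alpha_t,\beta_t,\alpha_s,\beta_s\in(0,1]$. The parameter space $\Theta$ consists of the standardized $\theta$ such that:
\begin{itemize}
\item[(i)] $|\tau|\le M$, and $\mu,\phi_k,\nu,\psi_k$ have H\"older norms at most $M$, with exponents $\alpha_t,\beta_t,\alpha_s,\beta_s$ respectively;
\item[(ii)] the eigenvalues of $\bS$ lie in $[1/M,M]$, and consecutive $\sigma_{uk}^2$s, as well as consecutive $\sigma_{vk}^2$s, differ by at least $1/M$;
\item[(iii)] the inner product of each $\phi_k$ and $\psi_k$ with a fixed reference function, which determines its sign, is at least $1/M$.
\end{itemize}
This set is compact in the sup norm. We call $\theta$ \emph{interior} if all these inequalities are strict. The symbols $(d,\alpha,\beta,J)$ stand for either $(1,\alpha_t,\beta_t,J_t)$ or $(2,\alpha_s,\beta_s,J_s)$. A partition of \emph{mesh} $b$ has cells of diameter at most $Cb$ and measure at least $cb^d$; the Voronoi cells of a maximal $b$-separated set are an example.

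If $\mb e$ were observed, the log-likelihood would be
\[
\ell_\eta=\sum_{y\in X}G_\eta(y,\mb e)-\int_Be^{G_\eta(y,\mb e)}dy .
\]
Denote its directional derivatives by $\dot\ell_\eta[\delta]$ and $\ddot\ell_\eta[\delta,\delta']$. Let $\mathbb P_\eta$ be the law of $(X,\mb e)$, and $\mathbb Q_\eta$ the same law conditioned on $|\mb e|\le r$. The observable scores $s_\eta[\delta]$ and $s^r_\eta[\delta]$ are the conditional expectations of $\dot\ell_\eta[\delta]$ given $X$ under these two laws.

The first $n_0=\lceil n/\log n\rceil$ replications provide a pilot estimator. Let $\rho_k(y_1,\dots,y_k)=E\prod_j\Lambda(y_j)$ be the product densities. On the product of two partitions of mesh $n^{-1/20}$, form the histogram estimators $\hat\rho_1$ and $\hat\rho_2$ from the points and from the ordered pairs of distinct points within replications. Let $\tilde\theta$ be a measurable minimizer of $\|\hat\rho_1-\rho_1\|_\infty+\|\hat\rho_2-\rho_2\|_\infty$ over $\Theta$.

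Next take partitions of $B_t$ and $B_s$ of mesh $n^{-\gamma/d}$, and count $\{*\}$ as one more cell. Let $\mc H_n\subset\mc H$ be the space of step functions, $\Pi$ the orthogonal projection onto it, and $\eta_0=\Pi\tilde\theta$. Define the score vector $S(X)\in\mc H_n$ and a map $\mc M$ on $\mc H_n$ by
\[
\langle S(X),\delta\rangle=s^r_{\eta_0}[\delta],\qquad
\mc M(\delta)=E_{\mathbb Q_{\eta_0+\delta}}S(X)+\Gamma_{\eta_0}^*\Gamma_{\eta_0}\delta,\qquad\delta\in\mc H_n .
\]
Then $\mc M(0)=0$. If $\mc A_n=D\mc M(0)$ is invertible, the function $H(z)=F\{\eta_0+\mc M^{-1}(z)\}$ is defined near $z=0$. It expresses the target in terms of the expected score.

For each $j$, divide the remaining $n-n_0$ replications into $j$ blocks of nearly equal size, and let $\bar S_{j1},\dots,\bar S_{jj}$ be the block averages of $S$. The estimators of the target and of the asymptotic variance are
\begin{equation}\label{est}
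\hat F=H(0)+\sum_{j=1}^{j_0}\frac1{j!}D^jH(0)[\bar S_{j1},\dots,\bar S_{jj}],\qquad
\hat V=\langle\nabla F(\eta_0),\mc A_n^{-1}\Pi\nabla F(\eta_0)\rangle .
\end{equation}
Both are set to zero if $\mc A_n$ is singular. The term $j=1$ is a step of Fisher scoring, and the other terms remove its bias.

\subsection{Choice of meta-parameters}

In each domain put $\zeta=\alpha+\beta$ for a target of the first kind and $\zeta=2\alpha$ for a target of the second kind. We take
\[
J=\max\{1,\lfloor d/(2\beta)\rfloor\},\qquad r=(\log n)^{2/3},\qquad j_0=\lceil1/(2a)\rceil,
\]
where $a=\min(\alpha_t,\beta_t,\alpha_s,\beta_s)/25$. Thus $J=1$ exactly when $\beta>d/4$. If $\zeta>d/2$ in both domains, we can choose $\gamma\in(1/2,1)$ so that in both
\begin{equation}\label{gamma}
\gamma(J+1)\beta>d/2\qquad\text{and}\qquad\gamma\zeta>d/2 .
\end{equation}

\section{Asymptotics}

Fisher's information is now the operator on $\mc H$ defined by $\langle\delta,\mc I_\theta\delta'\rangle=E_\theta(s_\theta[\delta]s_\theta[\delta'])$. Let $\mc A_\theta=\mc I_\theta+\Gamma_\theta^*\Gamma_\theta$. Our assumptions are these.

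\begin{description}
\item[A1] The true parameter $\theta_n\in\Theta$ may depend on $n$, and converges uniformly to $\theta\in\Theta$.
\item[A2] At $\theta$, $\operatorname{rank}\bS_{uv}\ge p_1-1$ if $\beta_t\le1/4$, and $\operatorname{rank}\bS_{uv}\ge p_2-1$ if $\beta_s\le1/2$.
\item[A3] $\zeta>d/2$ in both domains. For the first kind of target this means $\alpha_t+\beta_t>1/2$ and $\alpha_s+\beta_s>1$. For the second kind it means $\alpha_t>1/4$ and $\alpha_s>1/2$.
\end{description}

Assumption A2 is void if $\beta>d/4$ in both domains, which follows from A3 whenever the components are at least as smooth as the means. It is also void if $p_1=p_2=1$. For $p_1=p_2=2$, the case fitted by Gervini (2019), it asks at most that $\bS_{uv}\ne\mb O$.

The first theorem shows that the information degenerates only along reparametrizations.

\begin{theorem}\label{t1}
Let $\theta\in\Theta$ satisfy A2. Then $\mc A_\theta$ has a bounded inverse on $\mc H$. For every target, $\delta^*=\mc A_\theta^{-1}\nabla F(\theta)$ solves $\mc I_\theta\delta^*=\nabla F(\theta)$, and, with $0/0=0$,
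\begin{equation}\label{V}
V:=\langle\nabla F(\theta),\delta^*\rangle
=\sup_{\delta\in\mc H}\frac{(DF(\theta)[\delta])^2}{\langle\delta,\mc I_\theta\delta\rangle}<\infty .
\end{equation}
\end{theorem}

The main result is asymptotic normality, with no assumption that the true functions belong to a finite-dimensional space.

\begin{theorem}\label{t2}
Under A1--A3, $\sqrt n\{\hat F-F(\theta_n)\}\overset{D}{\to}\mathrm N(0,V)$ and $\hat V\overset{P}{\to}V$. The convergence is joint for finitely many targets, with limiting covariances $\langle\nabla F(\theta),\mc A_\theta^{-1}\nabla F'(\theta)\rangle$.
\end{theorem}

We say that an estimator $\check F$ has the \emph{locally uniform limit} $\mc L$ at $\theta$ if $\sqrt n\{\check F-F(\theta_n)\}\overset{D}{\to}\mc L$ for every sequence as in A1. Because $\hat F$ has this property, the intervals $\hat F\pm1.96(\hat V/n)^{1/2}$ have asymptotic coverage 95\% uniformly on compact subsets of $\Theta$ where A2 holds and $V>0$. The next two theorems show that neither the variance nor assumption A3 can be improved.

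\begin{theorem}\label{t3}
Let $\theta$ be interior and satisfy A2. If an estimator of $F$ has the locally uniform limit $\mc L$ at $\theta$, then the variance of $\mc L$ is at least $V$.
\end{theorem}

\begin{theorem}\label{t4}
Let $\theta$ be interior. Let $F$ be $\tau$, or an entry of $\bS$ that lies in the row of some $U_k$ and is not zero at $\theta$. If $\zeta\le d/2$ in the temporal domain, no estimator of $F$ has a locally uniform limit at $\theta$. If $\zeta<d/2$, then moreover, for some $c>0$,
\[
\liminf_{n\to\infty}\ \inf_{\check F}\ \sup_{\theta'\in\Theta}\
\mathbb P_{\theta'}\big\{|\check F-F(\theta')|>c\,n^{-2\zeta/(2\zeta+d)}\big\}\ge1/4 .
\]
The same holds for the spatial domain, with $V_k$ in place of $U_k$.
\end{theorem}

If the supremum in (\ref{V}) is restricted to the tangent space of a fixed-basis model, it gives the variance in Theorem 2 of Gervini (2019). Without restriction, and with $J_t=J_s=1$, it is the usual semiparametric information bound. In general $V$ depends on the exponents only through $J_t$ and $J_s$, and it is nondecreasing in both. So it is a step function of $\beta$, with possible jumps at $d/4,d/6,d/8,\dots$

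Infinitely many of these jumps do occur. Fix a Lipschitz $\theta$ satisfying both rank conditions, and let $F=\sigma_{uk}^2$. For even $j\le J_t$, take the direction with $DG_\theta[\delta]=\mathrm{He}_j\{U_k/(2\sigma_{uk})\}$, where $\mathrm{He}_j$ is the Hermite polynomial. The density of $U_k$ times $E(\int\Lambda\mid U_k)$ is at most a constant times the $\mathrm N(0,4\sigma_{uk}^2)$ density, so $\langle\delta,\mc I_\theta\delta\rangle\le E\dot\ell_\theta[\delta]^2\le Cj!$. On the other hand $|DF[\delta]|=|\mathrm{He}_j''(0)|/4=j(j-1)!!/4$. Stirling's formula then gives $V\ge cJ_t^{3/2}$.

Gervini (2019) also suggests standard errors that treat the functional parameters as known. These omit from (\ref{V}), among others, the direction that perturbs $\operatorname{cov}(U_1,U_2)$. After standardization that direction changes $\Sigma_{uv,21}$ at the rate $-\Sigma_{uv,11}/(\sigma_{u1}^2-\sigma_{u2}^2)$, which can be large. This is consistent with Table 3 of that paper, where the standard error of $\hat\Sigma_{uv,21}$ at $n=400$ averages $.0081$ against a true value of $.0151$.

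Some questions remain open. We do not determine the threshold when A2 fails, or the exact minimax rate when A3 fails. Also, Theorem \ref{t2} concerns the estimator (\ref{est}) and not the penalized maximum likelihood estimator. The estimator uses the constants that define $\Theta$, its order $j_0$ is chosen for ease of proof, and we make no claim about its behavior in small samples.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}

\section{Preliminary results}

The letters $c$ and $C$ denote positive constants that do not depend on $n$, and $K$ denotes a quantity $e^{Cr}$, for $r\ge1$. All three may change from line to line. For $r=(\log n)^{2/3}$ we have $K=n^{o(1)}$. Put $J_*=\max(J_t,J_s)$, $N=\#X$ and
\[
|\delta|(y)=|\delta(*)|+|\delta(t)|+|\delta(\mb s)|,\qquad
N_\delta=\|\delta\|_1+\sum_{y\in X}|\delta|(y)\le3\|\delta\|_\infty(1+N).
\]

Let $|\mb e|\le r$, and let $\eta$, real or complex, be within sup-distance $r^{-J_*}$ of a fixed bounded set of real linear parameters. Then $|G_\eta|\le Cr$, $|DG_\eta[\delta]|\le K|\delta|(y)$ and $|D^2G_\eta[\delta,\delta']|\le K\|\delta'\|_\infty|\delta|(y)$. Hence
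\begin{equation}\label{b1}
|\dot\ell_\eta[\delta]|\le KN_\delta,\qquad
|\ddot\ell_\eta[\delta,\delta']|\le K\|\delta'\|_\infty N_\delta,\qquad
|s^r_\eta[\delta]|\le KN_\delta,
\end{equation}
the last for real $\eta$.

For a Poisson process with intensity $\lambda$, Mecke's formula (Last and Penrose, 2017, ch.~4) states that the expected sum of $f(y_1,\dots,y_k,X)$ over distinct points of $X$ equals
\[
\int Ef(y_1,\dots,y_k,X\cup\{y_1,\dots,y_k\})\prod_j\lambda(y_j)\,dy_j .
\]
If $\lambda\le\bar\lambda$ for a constant $\bar\lambda\ge1$, then $E\{(3+N)^je^{N/\bar\lambda}\}\le C_j\bar\lambda^j$, and the cases $k=1,2$ give
\begin{equation}\label{b2}
E\{(1+N)^je^{N/\bar\lambda}N_\delta N_{\delta'}\}
\le C_j\bar\lambda^{j+2}\Big(\|\delta\|_1\|\delta'\|_1+\int_{\mc D}|\delta||\delta'|\Big).
\end{equation}
The bracket is at most $4\|\delta\|_2\|\delta'\|_2$. If $\delta'$ is a unit vector supported at $*$, then $N_{\delta'}=1+N$ and the bracket is at most $2\|\delta\|_1$.

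For linear $\eta$ we have $E\dot\ell_\eta[\delta]^2=E\int(DG_\eta[\delta])^2e^{G_\eta}\le C\|\delta\|_2^2$, so $\mc I_\eta$ is bounded. Let $\mc I^r_\eta$ be the information operator of $s^r_\eta$ under $\mathbb Q_\eta$.

\begin{lemma}\label{l1}
If linear parameters $\eta_n$ converge uniformly to $\theta$ and $r\to\infty$, then $\mc I_{\eta_n}$ and $\mc I^r_{\eta_n}$ converge to $\mc I_\theta$ in operator norm.
\end{lemma}

\begin{proof}
Let $\|\delta\|_2=1$, and let $\eta$ range over a bounded convex set of linear parameters. The derivative of $\langle\delta,\mc I^r_\eta\delta\rangle$ in a linear direction $\delta'$ is
\[
E_{\mathbb Q_\eta}\big\{2s^r[\delta](\dot\ell[\delta]\dot\ell[\delta']+\ddot\ell[\delta,\delta'])-s^r[\delta]^2\dot\ell[\delta']\big\}.
\]
By (\ref{b1}) and (\ref{b2}) its absolute value is at most $K\|\delta'\|_\infty$. So $\mc I^r_\eta$ is continuous in $\eta$ for fixed $r$, and it suffices to show that $\mc I^r_\eta-\mc I_\eta\to0$ uniformly in $\eta$.

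Let $O=\{|\mb e|>r\}$, and under $\mathbb P_\eta$ let $s'=E(\dot\ell[\delta]\mid X,1_O)$. Then $s'=s^r$ off $O$, and $s=E(s'\mid X)$. Therefore
\[
0\le Es'^2-Es^2\le E(s'-s^r)^2\le2E(\dot\ell^21_O)+2E\{(s^r)^21_O\}.
\]
Also $Es'^2=\{1-\mathbb P(O)\}\langle\delta,\mc I^r_\eta\delta\rangle+E(s'^21_O)$, and the last term is at most $E(\dot\ell^21_O)$. Conditioning on $\mb e$ and using (\ref{b1}) and (\ref{b2}), all the error terms are at most $KE(e^{C|\mb e|}1_O)$, which tends to zero.
\end{proof}

\begin{lemma}\label{l2}
$\sup_{\theta\in\Theta}\mathbb P_\theta(\|\tilde\theta-\theta\|_\infty>n^{-a})\to0$.
\end{lemma}

\begin{proof}
The histograms have $O(n^{6/20})$ entries. Since $EN^4\le C$, each has variance $O(n^{12/20}/n_0)$, so their largest deviation from the mean is $O_P(n^{9/20}n_0^{-1/2})$. Their bias is $O(n^{-25a/20})$. Both are $o(n^{-a})$, uniformly on $\Theta$. It remains to show that two parameters in $\Theta$ whose $\rho_1$ and $\rho_2$ are uniformly within $\varepsilon$ are themselves within $C\varepsilon$.

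Let $\mc C(y,y')=\mb h(y)^T\bS\mb h(y')$. As for any log-Gaussian Cox process (M\o ller et al., 1998),
\[
\mc C(y,y')=\log\frac{\rho_2(y,y')}{\rho_1(y)\rho_1(y')},\qquad
\tau+\mu(t)+\nu(\mb s)=\log\rho_1(y)-\tfrac12\mc C(y,y).
\]
So $\mc C$, $\tau$, $\mu$ and $\nu$ are determined within $C\varepsilon$. Averaging $\mc C$ over $\mb s,\mb s'$ and centering in $t,t'$ gives $\mc C_t(t,t')=\sum_k\sigma_{uk}^2\phi_k(t)\phi_k(t')$. By (ii), (iii) and the Weyl and Davis--Kahan inequalities, $\sigma_{uk}^2$ and $\phi_k$ are determined within $C\varepsilon$, the latter in $L^2$. The identity $\phi_k=\sigma_{uk}^{-2}\int\mc C_t(\cdot,t')\phi_k(t')dt'$ turns this into a sup-norm bound. The same applies to $\psi_k$. Finally $\bS=\iint\mb h(y)\mc C(y,y')\mb h(y')^T$.
\end{proof}

\section{Proof of Theorem \ref{t1}}

Write $DG_\theta[\delta]=\dot G(y,\mb W)$, where, for $\mb w=(z,\mb u^T,\mb v^T)^T$,
\begin{multline}\label{Gdot}
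\dot G(y,\mb w)=\delta_\tau+\delta_\mu(t)+\delta_\nu(\mb s)+\mb h(y)^T\delta_L\mb L^{-1}\mb w\\
+\delta_\phi(t)^T\mb u+\delta_\psi(\mb s)^T\mb v+\delta_{P_t}(t,\mb u)+\delta_{P_s}(\mb s,\mb v).
\end{multline}
Define
\[
\tilde G(y,\mb x)=E\dot G(y,\mb W+\bS\mb x),\qquad
R_k(y_1,\dots,y_k)=\sum_{i=1}^k\tilde G\Big(y_i,\sum_{j=1}^k\mb h(y_j)\Big).
\]
The map $\dot G\mapsto\tilde G$ is an invertible linear map on polynomials of degree at most $J_*$. Let $\|s\|$ be the $L^2(\mathbb P_\theta)$ norm of $s_\theta[\delta]$.

\emph{Step 1: the score controls $R_k$.} Let $T$ be the sum of $f(y_1,\dots,y_k)$ over distinct points of $X$. Each product density is bounded above and away from zero, so the Cauchy--Schwarz inequality gives $ET^2\le C_k\|f\|_2^2$. By Mecke's formula and exponential tilting of the normal law,
\[
E(Ts_\theta[\delta])=E(T\dot\ell_\theta[\delta])
=\int f\,E\Big\{\sum_i\dot G(y_i,\mb W)\prod_j\Lambda(y_j)\Big\}=\int f\rho_kR_k .
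\]
Taking $f=R_k$ gives $\|R_k\|_2\le C_k\|s\|$.

\emph{Step 2: reduction to finite dimension.} Let $\mc E_j\subset L^2(B)$ be the finite-dimensional space of polynomials of degree at most $j$ in $\mb h(y)$. Let $\pi(\mb x)$ be the projection of $y\mapsto\tilde G(y,\mb h(y)+\mb x)$ onto $\mc E_{J_*}^\perp$. As functions of $y_1$, the terms $i\ge2$ of $R_k$ belong to $\mc E_{J_*}$. Hence
\[
\sum_{k=1}^{J_*+1}\int\Big\|\pi\Big(\sum_{j=2}^k\mb h(y_j)\Big)\Big\|_2^2dy_2\cdots dy_k\le C\|s\|^2 .
\]
For a scalar polynomial $\pi$ of degree at most $J_*$, the left side is a positive definite form in the coefficients. Indeed, $\mb h$ is continuous and its values contain a basis, and such a polynomial is zero if it vanishes at all sums of at most $J_*$ basis vectors, repetitions allowed. By expanding in an orthonormal basis, the same lower bound holds for $L^2$-valued polynomials.

So the coefficients of $\mb x\mapsto\tilde G(y,\mb h(y)+\mb x)$ are within $C\|s\|$ of $\mc E_{J_*}$. Since $\mb h$ is bounded, those of $\tilde G$, and hence those of $\dot G$, are within $C\|s\|$ of $\mc E_{2J_*}$. Averaging (\ref{Gdot}) over $\mb s$ and over $t$, we find that $\delta$ is within $C\|s\|$ of a fixed finite-dimensional subspace of $\mc H$. Consequently, a sequence of unit vectors along which $\langle\delta,\mc A_\theta\delta\rangle\to0$ has a convergent subsequence. To prove invertibility it is enough to show that $s_\theta[\delta]=0$ and $\Gamma_\theta\delta=0$ imply $\delta=0$.

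\emph{Step 3: the null space.} Suppose $s_\theta[\delta]=0$. By Step 2 the coefficients of $\tilde G$ are continuous, and by Step 1 every $R_k$ vanishes identically. Write
\[
\tilde G(y,\mb x)=\mb h(y)^T\mb b(\mb x)+\mb f(y)^T\mb b'(\mb x),
\]
where the entries of $(\mb h,\mb f)$ are linearly independent continuous functions. The polynomial $\mb x^T\mb b(\mb x)+\mb x'^T\mb b'(\mb x)$ vanishes whenever $(\mb x,\mb x')$ is a finite sum of values of $(\mb h,\mb f)$. These sums include all nonnegative integer combinations of a basis, so the polynomial is zero. Thus $\mb b'=\mb 0$, and for a polynomial vector field $\mb a$,
\begin{equation}\label{null}
\dot G(y,\mb w)=\mb h(y)^T\mb a(\mb w),\qquad\mb x^TE\mb a(\mb W+\bS\mb x)=0\quad\text{for all }\mb x .
\end{equation}

Suppose that $\mb a$ has degree $j\ge2$, with leading homogeneous part $\mb a^\circ=(a_z,\mb a_u,\mb a_v)$. Then $\mb w^T\bS^{-1}\mb a^\circ(\mb w)=0$. Integrating (\ref{Gdot}) against $\bphi$ and $\bpsi$ shows that $\mb a_u$ depends only on $\mb u$ and is zero if $J_t=1$, and likewise for $\mb a_v$. Let $\boldsymbol\Omega$ be the inverse of the covariance matrix of $(\mb U,\mb V)$. At $z=E(Z\mid\mb U=\mb u,\mb V=\mb v)$ the vector $\bS^{-1}\mb w$ has first entry zero and remaining entries $\boldsymbol\Omega(\mb u^T,\mb v^T)^T$. Hence
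\[
\mb u^T\boldsymbol\Omega_{uu}\mb a_u(\mb u)+\mb v^T\boldsymbol\Omega_{vu}\mb a_u(\mb u)
+\mb u^T\boldsymbol\Omega_{uv}\mb a_v(\mb v)+\mb v^T\boldsymbol\Omega_{vv}\mb a_v(\mb v)=0 .
\]
The four terms have the distinct degrees $j+1,j,1,0$ in $\mb u$, so each is zero. The matrices $\boldsymbol\Omega_{vu}$ and $\bS_{uv}$ have the same rank. If $J_t\ge2$, A2 therefore forces $\mb a_u(\mb u)=q(\mb u)\mb c$ for a fixed vector $\mb c$ and a scalar polynomial $q$. Then $q(\mb u)\mb u^T\boldsymbol\Omega_{uu}\mb c=0$ gives $\mb a_u=\mb 0$. In the same way $\mb a_v=\mb 0$. Now $\mb w^T\bS^{-1}\mb a^\circ=0$ gives $a_z=0$, a contradiction.

So $\mb a(\mb w)=\mb a_0+\mb A\mb w$, and $\delta_{P_t}=\delta_{P_s}=0$. By (\ref{null}), $\mb a_0=\mb 0$ and $\mb A\bS$ is antisymmetric. Now use $\Gamma_\theta\delta=0$. From $\delta_\tau+\delta_\mu+\delta_\nu=0$ we get that all three terms vanish. The entries of $\delta_\phi$ and $\delta_\psi$ lie in the span of the entries of $\mb h$ and are orthogonal to it, so they vanish too. Then $\mb A\bS=\delta_L\mb L^T$. Thus $\mb L^{-1}\delta_L$ is both antisymmetric and lower triangular, and $\delta=0$.

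\emph{Step 4: the variance.} If $\delta$ is tangent to a curve of reparametrizations, then $s_\theta[\delta]=0$ and $DF[\delta]=0$. Pairing $\mc A_\theta\delta^*=\nabla F$ with $\delta$ gives $\langle\Gamma_\theta\delta,\Gamma_\theta\delta^*\rangle=0$. By (\ref{gauge}), $\Gamma_\theta\delta$ can take any value, so $\Gamma_\theta\delta^*=0$ and $\mc I_\theta\delta^*=\nabla F$. Formula (\ref{V}) follows from the Cauchy--Schwarz inequality. \qed

\section{Proof of Theorem \ref{t2}}

By Lemma \ref{l2} we may condition on the pilot sample and treat $\eta_0$ as a nonrandom sequence with $\|\eta_0-\theta_n\|_\infty\le Cn^{-a}$. In each domain put $b=n^{-\gamma/d}$.

\emph{Step 1: grouping.} Define $\bar\eta\in\mc H_n$ by keeping $\tau$ and $\mb L$ from $\theta_n$ and using, on each temporal or spatial cell, the terms of degree at most $J$ in (\ref{cum}). For $|\mb e|\le r$ we have $|\mb U^T(\bphi-\bar\bphi_A)|\le Crb^\beta$ on $A$, so the omitted remainder is $O\{(rb^\beta)^{J+1}\}$.

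Given $\mb e$, the counts in the product cells are independent Poisson variables under both $\mathbb Q_{\theta_n}$ and $\mathbb Q_{\bar\eta}$. The squared Hellinger distance between two such laws is at most the sum of the squared differences of the square roots of the means. Here that sum is at most $Kb^{2(J+1)\beta}$, added over the two domains, which is $o(1/n)$ by (\ref{gamma}). Also $n\mathbb P(|\mb e|>r)\to0$. Since $S(X)$ depends only on the counts, we may assume, with an error $o(1)$ in total variation, that the second sample comes from $\mathbb Q_{\bar\eta}$.

Next we compare the targets. On a cell, the $e^\mu$-weighted average of a $\beta$-H\"older function differs from its ordinary average by a normalized covariance, which is $O(b^{\alpha+\beta})$. This applies to $\bar\bphi_A$, and to $\bar\bphi_A\bar\bphi_A^T+\mb C_A$, which is the weighted average of $\bphi\bphi^T$. When $J=1$ the term $\mb C_A$ is missing from $\mb m(\bar\eta)$, but then $\mb C_A=O(b^{(J+1)\beta})$. Moreover
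\[
\int g(\Pi\bphi-\bphi)=\int(g-\Pi g)(\Pi\bphi-\bphi)=O(b^{1+\beta}).
\]
Similarly, $\bar\mu_A$ differs from the average of $\mu$ by $O(b^{2\alpha})$, and $\int g(\Pi\mu-\mu)=O(b^{1+\alpha})$. Targets of the first kind do not involve $\mu$ or $\nu$, and those of the second kind do not involve the components. So (\ref{gamma}) gives $F(\bar\eta)-F(\theta_n)=o(n^{-1/2})$.

Finally, $\|\bar\eta-\eta_0\|_\infty\le Cn^{-a}$. Let $\bphi_0$ be the temporal components of $\eta_0$. The matrix $\int(1,\bar\bphi^T)^T(1,\bphi_0^T)$ equals $\mb I+O(n^{-a})$. Hence the equation $\int(\mb a_1+\mb B_1\bar\bphi-\bphi_0)(1,\bphi_0^T)=\mb O$ has a solution $(\mb a_1,\mb B_1)=(\mb 0,\mb I)+O(n^{-a})$. Treating $\bpsi$, $\mu$ and $\nu$ likewise, we reparametrize $\bar\eta$ as $\eta_0+\delta_0$, with
\[
\delta_0\in\mc H_n,\qquad\Gamma_{\eta_0}\delta_0=0,\qquad\|\delta_0\|_\infty\le Cn^{-a}.
\]
This changes neither $F$ nor the law of $X$, because the truncated law of $\mb e$ is rotation invariant. In particular $z_0:=ES(X)=\mc M(\delta_0)$.

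\emph{Step 2: the inverse of $\mc A_n$.} The operator $\mc A_n$ is the compression to $\mc H_n$ of $\mc I^r_{\eta_0}+\Gamma_{\eta_0}^*\Gamma_{\eta_0}$, which tends to $\mc A_\theta$ in norm by Lemma \ref{l1}. By Theorem \ref{t1}, $\langle\delta,\mc A_n\delta\rangle\ge c\|\delta\|_2^2$ for large $n$.

We also need a sup-norm bound. Let $\mc A_n\delta=z$, and let $\delta_A=\delta1_A$ for a cell $A$. The functions $\delta_A$ and $\delta-\delta_A$ have disjoint supports, so (\ref{b1}) and (\ref{b2}) give
\[
c\|\delta_A\|_2^2\le\langle\delta_A,z\rangle-\langle\delta_A,\mc A_n(\delta-\delta_A)\rangle
\le\|\delta_A\|_1(\|z\|_\infty+K\|\delta\|_1).
\]
Now $\|\delta_A\|_2^2=\|\delta_A\|_1\|\delta_A\|_\infty$ and $\|\delta\|_1\le C\|\delta\|_2\le C\|z\|_\infty$. Therefore
\begin{equation}\label{inv}
\|\mc A_n^{-1}z\|_2\le C\|z\|_2,\qquad\|\mc A_n^{-1}z\|_\infty\le K\|z\|_\infty .
\end{equation}
Put $\delta_n^*=\mc A_n^{-1}\Pi\nabla F(\eta_0)$, so that $\|\delta_n^*\|_\infty\le K$. Since $\Pi\delta^*\to\delta^*$ and $\nabla F(\eta_0)\to\mc A_\theta\delta^*$, we have $\mc A_n(\delta_n^*-\Pi\delta^*)\to0$ in $\mc H$. Hence $\delta_n^*\to\delta^*$ and $\hat V\to V$.

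\emph{Step 3: analyticity of $H$.} Let $\bar\lambda=K$ bound the intensity under $\mathbb Q_{\eta_0}$. For complex $\delta\in\mc H_n$ put $\mc R_\delta=\exp(\ell_{\eta_0+\delta}-\ell_{\eta_0})$. By (\ref{b1}), on a sup-norm ball of radius $1/K$, with $K$ large enough,
\begin{equation}\label{lr}
|\mc R_\delta|\le Ce^{N/\bar\lambda},\qquad|\mc R_\delta-1|\le K\|\delta\|_\infty(1+N)e^{N/\bar\lambda}.
\end{equation}
The formula $\mc M(\delta)=E_{\mathbb Q_{\eta_0}}(S\mc R_\delta)+\Gamma_{\eta_0}^*\Gamma_{\eta_0}\delta$ extends $\mc M$ holomorphically to this ball. There, (\ref{b1}) and (\ref{b2}) give
\[
|\langle\mc M(\delta),\delta'\rangle|\le K\|\delta'\|_1,\qquad
|\langle D\mc M(\delta)\delta'',\delta'\rangle|\le K\|\delta'\|_2\|\delta''\|_2 .
\]
The first bound says that $\|\mc M(\delta)\|_\infty\le K$. By Cauchy's estimates on complex lines, $\|D\mc M(\delta)-\mc A_n\|\le K\|\delta\|_\infty$ on a smaller ball, in both the $L^2$ and the $L^\infty$ operator norms. By (\ref{inv}), $\|\mc A_n^{-1}D\mc M-\mathrm{Id}\|\le1/2$ in both norms on a ball whose radius is still of the form $1/K$.

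The contraction principle shows that $\mc M$ is injective on this ball and has a holomorphic inverse on a ball $\|z\|_\infty<1/K$. The derivative of the inverse has $L^2$ operator norm at most $C$. On that ball $|H|\le C$ and $|DH(z)[z_1]|\le C\|z_1\|_2$. Cauchy's formula on polydiscs gives, for $j\le j_0$,
\begin{equation}\label{multi}
|D^jH(0)[z_1,\dots,z_j]|\le K\|z_1\|_2\|z_2\|_\infty\cdots\|z_j\|_\infty .
\end{equation}
Since $\|z_0\|_\infty\le Kn^{-a}$, we have $H(z_0)=F(\bar\eta)$ for large $n$, and
\begin{equation}\label{tay}
F(\bar\eta)=\sum_{j=0}^{j_0}\frac1{j!}D^jH(0)[z_0,\dots,z_0]+O(Kn^{-a(j_0+1)}).
\end{equation}
The remainder is $o(n^{-1/2})$ by the choice of $j_0$.

\emph{Step 4: the random terms.} Each of the $O(n^\gamma)$ coordinates of $S$ has the form $s^r_{\eta_0}[\delta]$, with $\|\delta\|_1=1$ and $\|\delta\|_\infty\le Cn^\gamma$. By (\ref{b1}) and (\ref{b2}), its $q$th absolute moment is at most $Kn^{\gamma(q-1)}$ for each fixed integer $q\ge2$. For any block average $\bar S$, Rosenthal's inequality then gives
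\[
E\|\bar S-z_0\|_\infty^q\le Kn^{\gamma-(1-\gamma)q/2}.
\]
Taking $q$ large, we get $\|\bar S\|_\infty=O_P(n^{-c})$.

For $j\ge2$, the difference between the $j$th terms of (\ref{est}) and (\ref{tay}) is
\[
\frac1{j!}\sum_{i=1}^jD^jH(0)[z_0,\dots,z_0,\bar S_{ji}-z_0,\bar S_{j,i+1},\dots,\bar S_{jj}].
\]
By (\ref{multi}) and symmetry, the $i$th summand is $\langle\delta,\bar S_{ji}-z_0\rangle$, where $\delta$ is independent of block $i$ and $\|\delta\|_2=O_P(Kn^{-c})$. Its conditional mean is zero and its conditional variance is at most $K\|\delta\|_2^2/n$. So it is $o_P(n^{-1/2})$. Since $DH(0)[z]=\langle\delta_n^*,z\rangle$, we conclude that
\[
\hat F-F(\theta_n)=\langle\delta_n^*,\bar S_{11}-z_0\rangle+o_P(n^{-1/2}).
\]

The leading term is the centered average of $n-n_0$ independent copies of $s^r_{\eta_0}[\delta_n^*]$. This variable has mean $O(Kn^{-a})$ and third absolute moment at most $K$. By (\ref{lr}) and (\ref{b2}), its second moment is
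\[
\langle\delta_n^*,\mc I^r_{\eta_0}\delta_n^*\rangle+O(Kn^{-a})\to\langle\delta^*,\mc I_\theta\delta^*\rangle=V .
\]
Lyapunov's theorem gives the limit. The argument applies equally to linear combinations of targets, which proves joint convergence. \qed

\section{Proofs of Theorems \ref{t3} and \ref{t4}}

Both proofs perturb $\theta$ at random. We describe temporal perturbations but keep $d$ general; spatial perturbations are obtained by exchanging the roles of the domains.

Let $A_j$, with centers $t_j$, be the cubes of a grid of side $b$ that lie inside the domain, and suppose that $\omega:=nb^d\le1$. Let $\chi\not\equiv0$ and $\bar\chi$ be Lipschitz functions from the unit cube to $[0,1]$ that vanish on its boundary, with $\bar\chi=1$ on the support of $\chi$. Let $\chi_j$ and $\bar\chi_j$ be their copies on $A_j$. Take independent vectors $\xi_j=(\xi_{j0},\dots,\xi_{jp_1})$ in the box
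\[
|\xi_{j0}|\le\epsilon_0=\kappa b^\alpha,\qquad|\xi_{jk}|\le\epsilon_1=\kappa b^\beta\quad(k\ge1),
\]
and obtain $\eta_\xi$ from $\theta$ by the replacements
\[
\mu\mapsto\mu+\sum_j\log(1+\xi_{j0}\bar\chi_j),\qquad\phi_k\mapsto\phi_k+\sum_j\xi_{jk}\chi_j .
\]
The perturbations have H\"older seminorms $O(\kappa)$ and tend uniformly to zero. Since $\theta$ is interior, for small $\kappa$ and large $n$ the standardized versions of the $\eta_\xi$ lie in $\Theta$, and they tend to $\theta$ uniformly in $\xi$. So a locally uniform limit also holds under any distribution of $\xi$.

For functions on the box, let $\|f\|_*=\sum_{|i|\le J+1}\sup|\partial^if|/i!$, which is a submultiplicative norm. Suppose that the functions $q_j$ satisfy
\begin{equation}\label{q}
Eq_j(\xi_j)=0,\qquad|Eq_j(\xi_j)f(\xi_j)|\le C\|f\|_*\quad\text{for all }f .
\end{equation}
We compare the base distribution of $\xi$ with its \emph{tilt}, which has relative density $\prod_j\{1+xq_j(\xi_j)\}$ for a small number $x$.

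Condition on $\mb e_1,\dots,\mb e_n$, and on any independent perturbation of the other domain. For large enough $C_1$ and then $C_2$, work on the event
\[
\mc G=\Big\{\max_i|\mb e_i|\le\log n,\quad\sum_ie^{C_1|\mb e_i|}\le C_2n\Big\},
\]
whose probability tends to one. The points with $t\in A_j$, labelled by their replication $i$, form a Poisson process $\mc N_j$ given $\xi_j$. Its intensity is $\lambda_0f_\xi$, where $\lambda_0$ does not depend on $\xi$ and
\[
f_\xi(i,y)=\{1+\xi_{j0}\bar\chi_j(t)\}\exp\Big\{\chi_j(t)\sum_{k\ge1}\xi_{jk}U_{ik}\Big\}.
\]
The pairs $(\xi_j,\mc N_j)$ are independent. So the likelihood ratio of the data under the tilt, relative to the base, is $\prod_j(1+xY_j)$, where the $Y_j=E\{q_j(\xi_j)\mid\mc N_j\}$ are independent and centered. Let $\dot G_j=E(q_jf_\xi)/Ef_\xi$, where the expectations are over $\xi_j$.

\begin{lemma}\label{l3}
On $\mc G$, under the base distribution and for large $n$,
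\[
E\Big\{Y_j-\int\dot G_j\,(d\mc N_j-\lambda_0f_\xi)\Big\}^2\le C\omega^2,\qquad EY_j^2\le C\omega .
\]
The constant does not depend on $\omega$, $\kappa$ or the bump functions.
\end{lemma}

\begin{proof}
We have $1/2\le f_\xi\le2$ and $\|f_\xi(i,y)\|_*\le v_i:=C(1+|\mb U_i|)^{J+1}$, where $v_i\ge1$. Over the domain of $\mc N_j$ we have $\int v^2\lambda_0\le C\omega$. Hence $|\dot G_j|\le Cv$, $\int\dot G_j\lambda_0f_\xi=O(\omega)$, and $\|\exp(-\int\lambda_0f_\xi)-1\|_*\le C\omega$.

By Bayes' formula $Y_j=E(q_jL_\xi)/EL_\xi$, where $L_\xi=\exp(-\int\lambda_0f_\xi)\prod f_\xi$ and the product is over the $l$ points of $\mc N_j$. The denominator is at least $c2^{-l}$. Apply (\ref{q}) to the numerator. If $l=0$, then $Y_j=O(\omega)$. If $l=1$, then $Y_j=\dot G_j+O(\omega v)$, evaluated at the point. If $l\ge2$, both $|Y_j|$ and $|\int\dot G_jd\mc N_j|$ are at most $C\prod(2v)$, and
\[
E\Big\{1_{l\ge2}\prod(2v)^2\Big\}\le\sum_{l\ge2}(C\omega)^l/l!\le C\omega^2 .
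\]
This proves the first bound. The second follows because the compensated integral has variance at most $C\omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Fix a direction $\delta$ with Lipschitz entries. Write $\delta=\delta^0+\delta^t+\delta^s$, where $\delta^0$ is its linear part and $\delta^t$, $\delta^s$ are its two polynomial parts. Fix $\omega\le1$ and $\chi$, and then a small $\kappa$. Perturb independently each domain in which $J\ge2$, with $b=(\omega/n)^{1/d}$, $\xi_{j0}=0$, and the other coordinates independent and uniform on $[-\epsilon_1,\epsilon_1]$.

Let $E_0$ denote expectation under this base distribution, and put $F_n=\Phi\{E_0\mb m(\eta_\xi)\}$. Under the base or any tilt, $\mb m(\eta_\xi)$ has standard deviation $O(\epsilon_1b^{d/2})=o(n^{-1/2})$. For a bounded function $\Psi$ with two bounded derivatives, put
\[
T=\Psi\{\sqrt n(\check F-F_n)\},\qquad
\Delta[\delta]=n^{-1/2}\sum_{i=1}^n\dot\ell_{\eta_\xi}[\delta](X_i,\mb e_i).
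\]
We claim that each of the three parts of $\delta$, and hence $\delta$ itself, satisfies
\begin{equation}\label{cr}
\limsup_n\Big|E_0(T\Delta[\delta])-DF(\theta)[\delta]\int\Psi'd\mc L\Big|\le C(\omega^{1/2}+\|1-\chi\|_2),
\end{equation}
where $C$ does not depend on $\omega$, $\chi$ or $\kappa$.

For $\delta^0$, replace $\eta_\xi$ by $\eta_\xi+un^{-1/2}\delta^0$. The second derivative of $ET$ with respect to $u$ is $E\{T(\Delta^2+n^{-1}\sum_i\ddot\ell_i)\}$, which is bounded. So $ET$ changes by $uE_0(T\Delta[\delta^0])+O(u^2)$. By the locally uniform limit, the change converges to $uDF[\delta^0]\int\Psi'd\mc L+O(u^2)$. Dividing by $u$ and letting $u\to0$ proves (\ref{cr}) for $\delta^0$.

For $\delta^t$, let $q_j$ be the polynomial of degree at most $J$ in $(\xi_{j1},\dots,\xi_{jp_1})$ such that
\[
E\{q_j(\xi_j)\xi_j^i\}=\partial^i_{\mb u}\delta^t(t_j,\mb 0)\qquad\text{for all multi-indices }|i|\le J .
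\]
The right side is zero for $|i|\le1$. By scaling, $|q_j|\le C\epsilon_1^{-J}$. Taylor's formula of order $J$ then gives (\ref{q}), and also
\[
\dot G_j(i,y)=\delta^t\{t_j,\chi_j(t)\mb U_i\}+O(\epsilon_1v_i).
\]
Since $J\ge2$, we have $J\beta\le d/2$, so $\epsilon_1^J\ge\kappa^J(\omega/n)^{1/2}$. The tilt with $x=un^{-1/2}$ is therefore a probability distribution for all small $u$, uniformly in $n$.

This tilt shifts the mean of $\int\bphi\bphi^T$ by $x\sum_j\nabla^2_{\mb u}\delta^t(t_j,\mb 0)\int\chi_j^2$ and leaves the means of the other entries of $\mb m$ unchanged. So the change in $ET$ converges to
\[
u\,DF[\delta^t]\int\chi^2\int\Psi'd\mc L+O(u^2).
\]
On the other hand, $n^{-1}\sum_jEY_j^2\le C$ on $\mc G$. By independence, $\prod_j(1+xY_j)-1-x\sum_jY_j$ has $L^2$ norm $O(u^2)$. The change in $ET$ thus also equals
\[
uE_0\Big(T1_{\mc G}\,n^{-1/2}\sum_jY_j\Big)+O(u^2)+o(1).
\]
The $O(n/\omega)$ remainders in Lemma \ref{l3} are independent and centered. Together with the formula for $\dot G_j$, this shows that on $\mc G$ the mean square of $n^{-1/2}\sum_jY_j-\Delta[\delta^t]$ is at most $C(\omega+\|1-\chi\|_2^2)+o(1)$. The complement of $\mc G$ contributes $o(1)$ to $E_0(T\Delta[\delta^t])$. Letting $n\to\infty$ and then $u\to0$ proves (\ref{cr}) for $\delta^t$. The proof for $\delta^s$ is the same.

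Since $T$ depends only on the $X_i$s, we may replace $\dot\ell$ by $s$ in $E_0(T\Delta[\delta])$. The Cauchy--Schwarz inequality and Lemma \ref{l1} give
\[
\limsup_n\{E_0(T\Delta[\delta])\}^2\le\langle\delta,\mc I_\theta\delta\rangle\int\Psi^2d\mc L .
\]
Letting $\omega\to0$ and $\|1-\chi\|_2\to0$ in (\ref{cr}), we obtain
\[
\Big(DF[\delta]\int\Psi'd\mc L\Big)^2\le\langle\delta,\mc I_\theta\delta\rangle\int\Psi^2d\mc L .
\]
If $\mc L$ has finite variance, let $\Psi$ run through smooth truncations of the identity minus the mean of $\mc L$. This gives $(DF[\delta])^2\le\langle\delta,\mc I_\theta\delta\rangle\operatorname{var}(\mc L)$. Lipschitz directions are dense in $\mc H$, so (\ref{V}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
We choose tilts that move the target and have $\dot G_j=0$.

For an entry of $\bS$ in the row of $U_k$, let $(\xi_{j0},\xi_{jk})$ be uniform on $\{\pm\epsilon_0\}\times\{\pm\epsilon_1\}$, and let the other coordinates be zero. Take
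\[
q_j=\frac{\phi_k(t_j)}{(1+\xi_{j0})\xi_{j0}\xi_{jk}},\qquad x=\frac{\epsilon_0\epsilon_1}{2M},
\]
so that $|xq_j|\le1$. Then $E(q_jf)$ is $\phi_k(t_j)$ times a mixed difference quotient of $f/(1+\xi_{j0})$, and (\ref{q}) holds. Where $\bar\chi_j=1$, the function $f_\xi/(1+\xi_{j0})$ does not depend on $\xi_{j0}$. Elsewhere $\chi_j=0$, and it does not depend on $\xi_{jk}$. Hence $\dot G_j=0$.

The variable $\xi_{jk}^2$ is constant, and $E(q_j\xi_{jk})=-\phi_k(t_j)/(1-\epsilon_0^2)$. By Riemann sums, the tilt shifts the mean of $\mb m$ by $-x\int\chi$ times the derivative of $\mb m$ along $\phi_k\mapsto(1+u)\phi_k$, up to an error $o(x)$. After standardization that path multiplies $U_k$ by $1+u$. The derivative of $F$ along it is therefore $F(\theta)$ or $2F(\theta)$, which is not zero. The standard deviation of the entries of $\mb m$ that enter $F$ is $O(\epsilon_1b^{d/2})=o(x)$, because $\alpha<d/2$.

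For $F=\tau$, let $\xi_{j0}$ be uniform on $\{0,\pm\epsilon_0\}$, and let the other coordinates be zero. Take $q_j=(3\xi_{j0}^2-2\epsilon_0^2)/\epsilon_0^4$ and $x=\epsilon_0^2/2$. Then $E(q_jf)$ is one third of a second difference quotient, so (\ref{q}) holds. Since $f_\xi$ is affine in $\xi_{j0}$, again $\dot G_j=0$. The tilt shifts the mean of $\int\mu$ by $-x\{\int\bar\chi^2/3+o(1)\}$, and the standard deviation is $O(\epsilon_0b^{d/2})=o(x)$.

In both cases $x$ is a constant multiple of $\kappa^2b^\zeta$. There are nonrandom $F_n$ and a constant $c_1\ne0$ such that $F(\eta_\xi)=F_n+o_P(x)$ under the base and $F(\eta_\xi)=F_n+c_1x+o_P(x)$ under the tilt. By Lemma \ref{l3}, $EY_j^2\le C\omega^2$. On $\mc G$ the chi-square divergence between the two laws of the data is thus
\[
\prod_j(1+x^2EY_j^2)-1\le\exp(Cx^2n\omega)-1 .
\]
So their total variation distance is at most $Cx(n\omega)^{1/2}+o(1)$.

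If $\zeta<d/2$, take $b=n^{-2/(2\zeta+d)}$. Then $\omega\le1$, and the distance is at most $C\kappa^2+o(1)$, which is below $1/3$ for small $\kappa$. Under one of the two distributions, any estimator then errs by more than $|c_1|x/3$ with probability at least $1/3-o(1)$. This proves the rate bound. Since $\sqrt n\,x\to\infty$, it also excludes a locally uniform limit.

If $\zeta=d/2$, keep $\omega$ fixed. Then $x_0=\sqrt n\,x$ is a constant multiple of $\kappa^2\omega^{1/2}$. Suppose that a locally uniform limit exists, with characteristic function $\hat{\mc L}$. Comparing the characteristic functions of $\sqrt n(\check F-F_n)$ under the two distributions gives
\[
|\hat{\mc L}(u)|\,|e^{\mathrm iuc_1x_0}-1|\le Cx_0\omega^{1/2}.
\]
Dividing by $x_0$ and letting $\omega\to0$, we get $u\hat{\mc L}(u)=0$ for all $u$. This is impossible, because $\hat{\mc L}$ is continuous and $\hat{\mc L}(0)=1$.
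\end{proof}

\section*{References}

\begin{description}
\item Bickel, P.J., and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a Series A} \textbf{50} 381--393.

\item Birg\'e, L., and Massart, P. (1995). Estimation of integral functionals of a density. \emph{The Annals of Statistics} \textbf{23} 11--29.

\item Chang, W., and Kuchibhotla, A.K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. \emph{ArXiv} \textbf{2604.01470}.

\item Gervini, D. (2019). Doubly stochastic models for replicated spatio-temporal point processes. \emph{ArXiv} \textbf{1903.09253}.

\item Gervini, D., and Khanal, M. (2019). Exploring patterns of demand in bike sharing systems via replicated point process models. \emph{Journal of the Royal Statistical Society Series C} \textbf{68} 585--602.

\item Gervini, D., and Kopischke, S.A. (2026). Trend and seasonality estimation for point-process time series. \emph{ArXiv} \textbf{2605.21884}.

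\item Hall, P., M\"uller, H.-G., and Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. \emph{The Annals of Statistics} \textbf{34} 1493--1517.

\item He, S., Huang, J.Z., and He, K. (2024). Penalized spline estimation of principal components for sparse functional data: rates of convergence. \emph{ArXiv} \textbf{2402.05438}.

\item Koltchinskii, V., and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. \emph{ArXiv} \textbf{2310.16129}.

\item Last, G., and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press, Cambridge.

\item Liu, L., Mukherjee, R., Newey, W.K., and Robins, J.M. (2017). Semiparametric efficient empirical higher order influence function estimators. \emph{ArXiv} \textbf{1705.07577}.

\item M\o ller, J., Syversveen, A.R., and Waagepetersen, R.P. (1998). Log Gaussian Cox processes. \emph{Scandinavian Journal of Statistics} \textbf{25} 451--482.

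\item Picard, F., Rivoirard, V., Roche, A., and Panaretos, V. (2024). PCA for point processes. \emph{ArXiv} \textbf{2404.19661}.

\item Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{ArXiv} \textbf{0805.3040}.

\item Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics} \textbf{3} 1305--1321.

\item Wu, S., M\"uller, H.-G., and Zhang, Z. (2013). Functional data analysis for point processes with rare events. \emph{Statistica Sinica} \textbf{23} 1--23.

\item Xu, G., Wang, M., Bian, J., Huang, H., Burch, T.R., Andrade, S.C., Zhang, J., and Guan, Y. (2020). Semi-parametric learning of structured temporal point processes. \emph{Journal of Machine Learning Research} \textbf{21}(192) 1--39.

\item Yan, S., and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. \emph{ArXiv} \textbf{2611.24228}.
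\end{description}

\end{document}
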